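# Fast American Option Pricing using a Payoff-Free Stencil: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Ahmad, Browne, Chowdhury, Das, Huang, and Zhu on pricing a $T$-step American option in $O(T\log^2 T)$ work and $O(T)$ span. It covers calls under the binomial and trinomial models and puts under an explicit finite-difference scheme for the Black-Scholes-Merton model, with a separate argument for each. We give one short proof for all three. Like the original, it assumes nonnegative stencil weights and a nonnegative interest rate, and it counts exact arithmetic operations.

We rewrite the pricing recurrence in the classical form $v\mapsto\max(v,Pv)$, where $P$ is a linear stencil and the payoff appears only in the initial row. Once that row is checked, two inequalities show that every later row has a single exercise boundary, which moves by at most one cell per step. One recursion on intervals then gives the bounds.

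## 1 Introduction

An ***American option*** allows its holder to buy (a ***call***) or sell (a ***put***) a stock for a strike price $K$ at any moment up to expiration. Its value also depends on the current stock price $S$, the interest rate $R$, the dividend yield $Y$, the volatility $V$, and the time to expiration $E$. Throughout, $S,K,V,E>0$.

The binomial method [8], the trinomial method [5], and the explicit finite-difference method all cut the life of the option into $T$ steps and fill a grid backward from expiration. Each entry is the larger of the immediate payoff and a weighted sum of neighboring entries in the preceding row. Filling the grid takes $\Theta(T^2)$ operations. Ahmad et al. [1] showed that its final entry can be found with $O(T\log^2T)$ operations using the ***Fast Fourier Transform (FFT)***.

**Our Contributions.** We give a simpler proof of the bounds in [1, Theorems 2.8, A.7, and 4.4], using a simplified form of their algorithm. For $R\ge 0$ and nonnegative stencil weights, we solve all three problems in $O(T\log^2T)$ work and $O(T)$ span. The proofs in [1] use both assumptions as well. For the tree models they also use $Y\ge0$, which we do not need, and our proof covers puts along with calls.

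As in [1], ***work*** is the number of operations and ***span*** is the length of the longest chain of dependent operations. A greedy scheduler on $p$ cores therefore takes $O((T\log^2T)/p+T)$ time [7]. Arithmetic, comparisons, and exponentials are exact and have unit cost. A parallel loop or reduction over $N$ items adds $O(\log N)$ span.

**How Our Proof Differs from Existing Proofs.** Most of the argument in [1] concerns the boundary between the cells where the option is held (red) and those where it is exercised (green). Table 1 shows what replaces each part.

*Table 1. The two proofs compared.*

| Step | Ahmad et al. [1] | This paper |
|---|---|---|
| One boundary per row | An induction on differences along rows for each tree (Lemmas 2.2 and A.1); the continuous model for Black-Scholes-Merton | A check of the initial row (Lemma 2.3) |
| Motion of the boundary | Lemmas 2.3–2.6 and A.2–A.5; Theorem 4.3, which relies on a free-boundary theorem from [6] | Two inequalities (Lemma 2.4), which also keep the boundary unique |
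| Algorithm | For each model, a partition into trapezoids, a recursion inside each, and a leftover triangle | One recursion (Figure 1) |

The saving comes from comparing the weighted sum with the current value of a cell instead of its payoff. Values then never decrease, so a red cell stays red. Green values do not change, so a green cell with green neighbors stays green. To use this in the binomial model, where a stock price occurs only in alternate rows, we fill in the missing cells.

Several ingredients are borrowed. The colors, and the plan of halving time near the boundary while using the FFT away from it, come from [1]. The FFT step for linear stencils is from [2]. The identity in Lemma 2.1 is classical in optimal stopping [12, Chapter 2]. Studying the change of the value in time is a discrete version of the passage from optimal stopping to a Stefan problem [13]. The shape of the binomial exercise boundary was studied by Kim and Byun [11] and exploited computationally by Curran [9]; Ano [3] gives a recent treatment through Lipschitz bounds. Our contribution is the short route from the classical identity to the complexity bounds. We prove everything needed for the work and span bounds except the cost of the FFT itself.

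**Implications for Nonlinear Stencil Computations.** Our algorithm applies to $v\mapsto\max(v,Pv)$ for any three-point stencil $P$ with constant nonnegative weights, provided that the red cells of the initial row precede its green cells. Bentley et al. [4] and Gregory [10] treat linear stencils on moving regions in other, more general settings. In [10] the boundary may move arbitrarily but is reported by an oracle, and the span bound at our problem size is $O(T\log^2T)$. Here the algorithm has to find the boundary itself.

## 2 American Options under the Binomial Option Pricing Model

### 2.1 The Binomial Model (BOPM) as a Three-Point Stencil

Let $T\ge2$, $\Delta t=E/T$, $u=e^{V\sqrt{\Delta t}}$, and $m=e^{-R\Delta t}$. The probability of an up move is $q=(e^{(R-Y)\Delta t}-u^{-1})/(u-u^{-1})$, which is assumed to lie in $[0,1]$. The price of the American call is $G_{0,0}$, where

$$G_{T,j}=\max(Su^{2j-T}-K,\;0),\qquad G_{i,j}=\max\big(Su^{2j-i}-K,\;\; m(1-q)\,G_{i+1,j}+mq\,G_{i+1,j+1}\big).$$

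We put this recurrence in a form that also fits the other two models.

A ***row*** is a real function $v$ on an interval $[l,r]$ of integers, called ***cells***. Its ***inner cells*** are those in $[l+1,r-1]$. Fix weights $\alpha,\beta,\gamma\ge0$, and define two rows on the inner cells of $v$:

$$Pv(x)=\alpha\, v(x-1)+\beta\, v(x)+\gamma\, v(x+1),\qquad Qv(x)=\max\big(v(x),\,Pv(x)\big).$$

Thus $P^nv$ and $Q^nv$ are rows on $[l+n,r-n]$, and their values at $x$ depend only on the values of $v$ on $[x-n,x+n]$. Relations between rows are asserted wherever both sides are defined. Since the weights are nonnegative, $w\ge v$ implies $Pw\ge Pv$.

Fix $u>1$, and let $\varepsilon=1$ for a call and $\varepsilon=-1$ for a put. Cell $x$ has stock price $z(x)=Su^{\varepsilon x}$ and payoff $g(x)=\varepsilon\,(z(x)-K)$. In both cases $g$ is increasing. The ***pricing problem*** is to compute $v_T(0)$, where

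$$v_0=\max(g,0)\ \text{ on }[-T,T],\qquad v_{n+1}=\max(g,\,Pv_n).\tag{1}$$

For the BOPM call, take $(\alpha,\beta,\gamma)=(m(1-q),\,0,\,mq)$. Comparing the recurrences gives $G_{i,j}=v_{T-i}(2j-i)$, so $G_{0,0}=v_T(0)$. For the BOPM put, take $\varepsilon=-1$ and exchange $\alpha$ and $\gamma$.

### 2.2 Properties of the Divider

Lemma 2.1 removes the payoff from the update rule.

**Lemma 2.1.** *For $0\le n\le T$, we have $v_n=Q^nv_0$.*

*Proof.* Since $v_1\ge g$ and $v_1\ge Pv_0\ge0$, we have $v_1\ge v_0$. As $P$ preserves order, induction in (1) gives $v_{n+1}\ge v_n$ for all $n<T$. Also $v_n\ge g$. Hence

$$v_{n+1}=\max(g,Pv_n)\le\max(v_n,Pv_n)\le v_{n+1},$$

so $v_{n+1}=Qv_n$. ∎

**Definition 2.2.** An inner cell $x$ of a row $v$ is ***red*** if $Pv(x)\ge v(x)$, and ***green*** otherwise. An integer $b$ is a ***divider*** of $v$ if all inner cells $x\le b$ are red and all inner cells $x>b$ are green.

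So $Qv=Pv$ on red cells and $Qv=v$ on green cells. Either color may be absent. A divider of $v$ is also a divider of the restriction of $v$ to any subinterval.

The next lemma is the only one that uses the formula for the payoff.

**Lemma 2.3.** *If $\alpha+\beta+\gamma\le1$, then $v_0$ has a divider.*

*Proof.* Write $m=\alpha+\beta+\gamma$ and $\lambda=\alpha u^{-\varepsilon}+\beta+\gamma u^{\varepsilon}$. Then $Pg=\varepsilon(\lambda z-mK)$, so

$$\varphi:=\frac{Pg-g}{z}=\varepsilon(\lambda-1)+(1-m)K\cdot\frac{\varepsilon}{z}.$$

Since $\varepsilon/z(x)$ decreases in $x$ for either sign of $\varepsilon$, the function $\varphi$ is nonincreasing.

Suppose that $x$ is green. Then $v_0(x)>Pv_0(x)\ge0$, so $v_0(x)=g(x)>0$. Hence $Pg(x)\le Pv_0(x)<g(x)$, that is, $\varphi(x)<0$. As $g$ is increasing, $v_0=g$ at every cell from $x$ onward. So every inner cell $y>x$ has $Pv_0(y)-v_0(y)=z(y)\varphi(y)<0$ and is green too. ∎

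Lemma 2.4 shows both that the divider persists and that it moves slowly.

**Lemma 2.4.** *If $b$ is a divider of a row $v$, then $b$ or $b+1$ is a divider of $Qv$.*

*Proof.* Let $w=Qv$, and let $x$ be an inner cell of $w$.

- If $x\le b$, then $w\ge v$ gives $Pw(x)\ge Pv(x)=w(x)$. So $x$ is red in $w$.
- If $x\ge b+2$, then $w=v$ at $x-1,x,x+1$, which gives $Pw(x)=Pv(x)<v(x)=w(x)$. So $x$ is green in $w$.

Only cell $b+1$ remains, and the claim holds whichever color it has. ∎

It follows that the maximum matters only near the divider.

**Corollary 2.5.** *Let $b$ be a divider of $v$, and let $n\ge0$. Then $Q^nv$ has a divider in $[b,b+n]$, and its cells $x$ satisfy*

$$Q^nv(x)=\begin{cases}P^nv(x),&\text{if }x<b-n,\\ v(x),&\text{if }x>b+n.\end{cases}$$

*Proof.* The first claim is Lemma 2.4 applied $n$ times. The formula is trivial for $n=0$. Assume it for $n$, and let $x$ be an inner cell of $Q^nv$.

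If $x<b-n-1$, then $x$ is red in $Q^nv$, and $Q^nv=P^nv$ at $x-1,x,x+1$. So $Q^{n+1}v(x)=PQ^nv(x)=P^{n+1}v(x)$.

If $x>b+n+1$, then $x$ is green in $Q^nv$. So $Q^{n+1}v(x)=Q^nv(x)=v(x)$. ∎

### 2.3 Algorithm for American Option Pricing

Figure 1 turns Corollary 2.5 into an algorithm. To advance a row by $h$ steps, it uses the FFT far to the left of the divider, copies the input far to the right, and recurses in between.

> **Advance**$(v,h)$
>
> *Input:* an integer $h\ge1$ and a row $v$ on $[l,r]$ that has a divider and at least $2h+1$ cells.
>
> *Output:* the row $Q^hv$.
>
> 1. **if** $h=1$ **then return** $Qv$
> 2. $b\gets$ the last red cell of $v$, or $l$ if there is none
> 3. $w\gets$ the restriction of $v$ to $[b-2h,\,b+2h]\cap[l,r]$
> 4. $w'\gets$ **Advance**$\big(\,$**Advance**$(w,\lfloor h/2\rfloor),\ \lceil h/2\rceil\,\big)$
> 5. $f\gets P^hv$, computed by FFT
> 6. **return** the row on $[l+h,r-h]$ whose value at $x$ is $f(x)$ if $x<b-h$, is $w'(x)$ if $|x-b|\le h$, and is $v(x)$ if $x>b+h$

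*Figure 1. The algorithm used for all three models.*

**Computing the Linear Part.** In line 5, $P^hv(x)$ is the coefficient of $t^{\,x-l+h}$ in the polynomial

$$(\gamma+\beta t+\alpha t^2)^h\cdot\sum_{k=l}^{r}v(k)\,t^{\,k-l}.$$

Suppose that $v$ has $O(h)$ cells, and choose a power of two $M=O(h)$ larger than $r-l+2h$. We evaluate the quadratic and the sum at the $M$-th roots of unity by FFT. We then raise the values of the quadratic to the power $h$ by repeated squaring, multiply pointwise, and apply the inverse FFT. An FFT of length $M$ consists of $O(\log M)$ parallel loops of length $O(M)$ [7, Chapter 30]. So line 5 takes $O(h\log h)$ work and $O(\log^2h)$ span.

**Theorem 2.6.** *Let $\alpha,\beta,\gamma\ge0$. If a row $v$ on $[-T,T]$ has a divider, then* Advance$(v,T)$ *returns $Q^Tv$ in $O(T\log^2T)$ work and $O(T)$ span.*

*Consequently, the pricing problem (1) can be solved within these bounds whenever $\alpha+\beta+\gamma\le1$. This includes American calls and puts under BOPM with $R\ge0$ and $0\le q\le1$.*

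*Proof.* We prove that Advance meets its specification by induction on $h$. The case $h=1$ is line 1. For $h\ge2$, line 2 finds a divider $b\in[l,r]$ of $v$, which is also a divider of $w$. The domain of $w$ contains $[b-2h,b]$, or $[b,b+2h]$, or all of $[l,r]$, so it has at least $2h+1$ cells. The inner call in line 4 therefore returns $Q^{\lfloor h/2\rfloor}w$. This row has at least $2\lceil h/2\rceil+1$ cells, and it has a divider by Corollary 2.5. So the outer call returns $w'=Q^hw$.

Now let $x\in[l+h,r-h]$. If $|x-b|\le h$, then $[x-h,x+h]$ lies in the domain of $w$, so $w'(x)=Q^hv(x)$. The other two cases of line 6 are correct by Corollary 2.5.

For the cost, observe that every call with parameter $h$ receives at most $13h$ cells. Indeed, the first call receives $2T+1$ cells, and a call with parameter $h'$ made from one with parameter $h$ receives at most $4h+1\le8h'+5$. Lines 2, 3, and 6 are parallel loops or reductions. So, apart from its recursive calls, a call takes $O(h\log 2h)$ work and $O(\log^2 2h)$ span.

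Let $L=\lceil\log_2T\rceil$. For $0\le k\le L$, there are at most $2^{L-k}$ calls at recursion depth $L-k$, each with $h\le2^k$. Summing over all calls, the work $\mathcal T_1$ and span $\mathcal T_\infty$ satisfy

$$\mathcal T_1=O\Big(\sum_{k=0}^{L}2^{L-k}\,2^k(k+1)\Big)=O(T\log^2T),\qquad \mathcal T_\infty=O\Big(\sum_{k=0}^{L}2^{L-k}(k+1)^2\Big)=O(T).$$

Finally, one parallel loop builds $v_0$. If $\alpha+\beta+\gamma\le1$, then $v_0$ has a divider by Lemma 2.3, and Advance$(v_0,T)$ returns $v_T$ by Lemma 2.1. The BOPM weights are nonnegative and sum to $e^{-R\Delta t}\le1$. ∎

**Remark 2.7.** The condition $\alpha+\beta+\gamma\le1$ can be replaced by $\lambda\le1$. In that case $Pg-g=(\lambda-1)\,\varepsilon z+\varepsilon(1-m)K$ is itself nonincreasing, and it can take the place of $\varphi$ in Lemma 2.3. Under BOPM we have $\lambda=e^{-Y\Delta t}$, so a negative interest rate is also allowed when $Y\ge0$.

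## 3 American Options under the Trinomial Option Pricing Model

In the trinomial model (TOPM), each step multiplies the stock price by $u^{-1}$, $1$, or $u$, where now $u=e^{V\sqrt{2\Delta t}}$. The respective probabilities are

$$p_d=(1-q)^2,\qquad p_o=2q(1-q),\qquad p_u=q^2,\qquad\text{where }q=\frac{e^{(R-Y)\Delta t/2}-u^{-1/2}}{u^{1/2}-u^{-1/2}}.$$

With $m=e^{-R\Delta t}$, the price of the American call is $G_{0,0}$, where $G_{T,j}=\max(Su^{j-T}-K,\,0)$ and

$$G_{i,j}=\max\big(Su^{j-i}-K,\;\; m\,(p_dG_{i+1,j}+p_oG_{i+1,j+1}+p_uG_{i+1,j+2})\big).$$

**Theorem 3.1.** *If $R\ge0$ and $p_d,p_o,p_u\ge0$, then American calls and puts under TOPM can be priced in $O(T\log^2T)$ work and $O(T)$ span.*

*Proof.* For the call, take $\varepsilon=1$ and $(\alpha,\beta,\gamma)=(mp_d,mp_o,mp_u)$ in (1). Then $G_{i,j}=v_{T-i}(j-i)$. For the put, take $\varepsilon=-1$ and exchange $\alpha$ and $\gamma$. The weights sum to $m\le1$, so Theorem 2.6 applies. ∎

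## 4 American Put Option under the Black-Scholes-Merton Model

We use the explicit scheme of [1, Section 4.2], which has no dividends. Let $\omega=2R/V^2$, let $\Delta\tau=V^2E/(2T)$, and let $\Delta s>0$ be the step in the logarithm of the stock price. Set

$$a_\pm=\frac{\Delta\tau}{(\Delta s)^2}\pm\frac{(\omega-1)\Delta\tau}{2\Delta s},\qquad a_0=1-\omega\Delta\tau-\frac{2\Delta\tau}{(\Delta s)^2}.$$

The entry $U^n_k$ approximates the value of the put, in units of $K$, at stock price $Ke^{k\Delta s}$ with $n$ steps left. Conditions (5) and (6) of [1] require each new entry to equal either the payoff or the linear update, and to be at least the other. That is,

$$U^0_k=\max(1-e^{k\Delta s},\,0),\qquad U^{n+1}_k=\max\big(1-e^{k\Delta s},\;\; a_+U^n_{k+1}+a_0U^n_k+a_-U^n_{k-1}\big).$$

We assume $a_+,a_0,a_-\ge0$. This follows from the hypothesis of [1, Theorem 4.3], which is that $a_0\ge0$ and $|\omega-1|\,\Delta s\le1$.

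**Theorem 4.1.** *If $R\ge0$ and $a_+,a_0,a_-\ge0$, then for any given $k_0$ the value $U^T_{k_0}$ can be computed in $O(T\log^2T)$ work and $O(T)$ span.*

*Proof.* In (1), take $\varepsilon=-1$, $u=e^{\Delta s}$, stock price $e^{k_0\Delta s}$, strike price $1$, and $(\alpha,\beta,\gamma)=(a_+,a_0,a_-)$. Then $v_n(x)=U^n_{k_0-x}$. The weights sum to $1-\omega\Delta\tau\le1$, so Theorem 2.6 applies. ∎

## 5 Conclusion and Future Work

For nonnegative weights and a nonnegative interest rate, the three pricing bounds of [1] follow from a check of the initial row, one local property of $v\mapsto\max(v,Pv)$, and one recursion. No fact about the continuous exercise boundary is needed.

Our bounds concern exact arithmetic. We have not implemented the algorithm, and its rounding behavior and practical speed remain to be studied. It would also be natural to extend the recursion to rows with several color changes, which can occur when $R$ and $Y$ are both negative.
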